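\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\square$}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Spin Locking of Damped Rigid Body Networks on $SO(3)$ Is Limited by the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast a leader may spin before a network of $N$ rigid bodies, under reciprocal attitude coupling and absolute rate damping, ceases to rotate with it. Inertias, gains and follower degrees obey bounds independent of $N$, and $\lambda$ is the smallest eigenvalue of the grounded Laplacian. For the control law of Li, Feng and Tayebi on a tree, with uniformly separated weight eigenvalues, every constant spin rate below $c\lambda$ yields exactly one stable locked motion. That motion is almost globally asymptotically stable if the rate is also below $c\lambda^{1/2}N^{-3/4}$. Above $C\lambda\log(2N)$ almost no trajectory locks, on any connected graph and for any smooth link potentials with uniformly bounded first and second derivatives. Up to the logarithm, a chain thus loses lock at a rate of order $N^{-2}$, although its single-axis model keeps lock up to order $N^{-1}$. For long uniform isotropic chains we find the exact asymptotic threshold and, at any fixed multiple above it, a stable motion that performs Dirac's belt trick.
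\end{abstract}

\section{Introduction}

In leader-follower attitude synchronization, a few rigid bodies observe a reference orientation and the others must acquire it from their neighbors. The simplest controllers place a virtual spring on each link and a rate damper on each body. They need no observer, no model of the reference and no knowledge of the inertias. Li, Feng and Tayebi \cite{LFT} proved that such a law, on an undirected tree, makes a constant reference almost globally asymptotically stable\footnote{That is, stable and attractive outside a set of initial states of measure zero.}, and they raised the problem of a moving reference. The most basic moving reference spins at a constant rate. The followers then lag behind it, and one asks whether they at least \emph{lock}, that is, end up rotating rigidly with the leader. For rotations about a single axis the condition for a stable lock is classical: each link of the tree must be able to carry the drag of the bodies behind it \cite{DCB}. This allows rates of order $1/N$ on every tree with one informed body.

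On $SO(3)$, almost global and global leaderless synchronization on trees is obtained in \cite{BBT}. A moving leader is tracked exactly in \cite{LFT2} by a distributed observer, which uses communicated estimates, a model of the leader and the inertia matrices; the observerless law in that work is for a constant reference. General robustness theory \cite{AP} covers sufficiently small perturbations of an almost globally stable system, but does not say how the admissible size depends on the network. Twisted states that obstruct synchronization are known on graphs with long cycles \cite{Markdahl}. The closest precedent for the instability found here comes from continuum mechanics: a filament twirled in a viscous fluid starts to whirl at a rate inversely proportional to the square of its length \cite{WPG}. We know of no earlier result that determines the locking range of a network on $SO(3)$ in terms of its graph.

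We show that the single-axis condition gives the wrong answer on $SO(3)$. The relevant quantity is the smallest eigenvalue $\lambda$ of the grounded Laplacian, which can be as small as $N^{-2}$. Under size-independent bounds on the parameters and degrees, the law of \cite{LFT} has exactly one stable locked motion on every tree for rates below $c\lambda$. Locking is almost global if the rate is also below $c\lambda^{1/2}N^{-3/4}$, which only changes the constant when $\lambda=O(N^{-3/2})$. Conversely, above $C\lambda\log(2N)$ every locked motion is unstable. The converse holds for all connected graphs and all smooth link potentials within the stated bounds, so reshaping the coupling cannot avoid it. Finally, for long uniform isotropic chains, we construct a stable motion beyond the threshold. Far above the threshold, neighbors remain almost aligned along this motion while most bodies nearly stop, half a turn away from the leader.

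Section \ref{sec2} fixes the notation, and Section \ref{sec3} states the problem and the assumptions. The bounds on the locking range are proved in Section \ref{sec4}. Section \ref{sec5} treats the isotropic chain, and Section \ref{sec6} lists what remains open.

\section{Preliminaries}\label{sec2}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, $x^*$ is the conjugate transpose, and $\ii^2=-1$. For $x\in\mathbb{R}^3$, the skew-symmetric matrix $x^\times$ satisfies $x^\times y=x\times y$. For $A\in\mathbb{R}^{3\times3}$, the vector $\psi(A)$ is defined by $\psi(A)^\times=\frac12(A-A^\top)$. For $R,R'\in SO(3)$, let $d(R,R')$ be the rotation angle of $R^\top R'$. This distance is invariant under left and right multiplication, and $\|R-R'\|\le d(R,R')$. We write $|R|_I=\sin(d(I_3,R)/2)\in[0,1]$. A symbol without its index stands for the stacked vector, the tuple of rotations or the block diagonal matrix. For instance, $\exp(\xi^\times)P$ is the tuple of the rotations $\exp(\xi_i^\times)P_i$.

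\subsection{Graph Theory}
Let $\mathcal{G}$ be a connected undirected graph on $\{0,1,\ldots,N\}$, where $0$ is the leader, and let $\mathcal{N}(i)$ be the set of neighbors of $i$. Each link is given an orientation $k=(j,i)$. For scalars or vectors $\xi_1,\ldots,\xi_N$, we set $\xi_0=0$ and $(D\xi)_k=\xi_i-\xi_j$. The grounded Laplacian is $D^\top D$, and its smallest eigenvalue $\lambda$ is the \emph{spectral gap}. Summing along a path to the leader gives $\|\xi_i\|^2\le N\|D\xi\|^2$, so $\lambda\ge N^{-2}$.

We call $\mathcal{G}$ a \emph{pinned tree} if it is a tree and $\mathcal{N}(0)=\{1\}$. In that case $p(i)$ is the parent of $i$, and the link $(p(i),i)$ is labeled $i$. We write $j\succeq i$ if $i$ lies on the path from $0$ to $j$, and $n_i$ is the number of such $j$. The matrix $D$ is then invertible, with $\|D^{-1}\|=\lambda^{-1/2}$ and
\begin{equation}\label{inverse}
(D^{-1}\theta)_i=\sum_{j\preceq i}\theta_j,\qquad (D^{-\top}x)_i=\sum_{j\succeq i}x_j,
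\end{equation}
where the sums run over followers. If $i$ is $\ell_i$ links away from the leader, taking for $\theta$ the indicator of these links gives
\begin{equation}\label{gapbound}
\lambda\le 1/(\ell_in_i),\quad\text{and in particular}\quad\lambda\le 1/N.
\end{equation}

\section{Problem formulation}\label{sec3}

The followers obey
\begin{equation}\label{dyn}
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i^\times J_i\omega_i+\tau_i,\qquad i=1,\ldots,N,
\end{equation}
with attitudes $R_i\in SO(3)$, body angular velocities $\omega_i$ and symmetric inertia matrices $J_i$. The leader is $R_0(t)=\exp(t\Omega^\times)$, where $\Omega\in\mathbb{R}^3$ is constant, and $\rho=\|\Omega\|$ is its spin rate. We consider the torques
\begin{equation}\label{general}
\tau_i=-\nabla_iU-k_\omega\omega_i,\qquad U=\sum_{k=(j,i)}f_k(R_j^\top R_i),
\end{equation}
where $x^\top\nabla_iU$ is the derivative of $U$ along $R_i\exp(sx^\times)$ at $s=0$. A number $\kappa\ge2$ is fixed throughout.

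\begin{assumption}\label{as1}
Each follower has at most $\kappa$ neighbors. The gain $k_\omega$ and the eigenvalues of each $J_i$ lie in $[1/\kappa,\kappa]$. Each $f_k:SO(3)\to\mathbb{R}$ is smooth, and the first two derivatives of $s\mapsto f_k(X\exp(sx^\times))$ are bounded by $\kappa$ for all $X\in SO(3)$ and all unit vectors $x$.
\end{assumption}

\begin{assumption}\label{as2}
The graph is a pinned tree, and $f_k(X)=\frac12\mathbf{tr}(A_k(I_3-X))$ with $A_k=A_k^\top$. The three eigenvalues of each $A_k$, and the gaps between them, lie in $[1/\kappa,\kappa]$.
\end{assumption}

Under Assumption \ref{as2}, with $A_{i,j}=A_{j,i}=A_k$, the torque \eqref{general} reads
\begin{equation}\label{control}
\tau_i=-\sum_{j\in\mathcal{N}(i)}\psi(A_{i,j}R_j^\top R_i)-k_\omega\omega_i .
\end{equation}
This is the law of \cite{LFT}, with its scalar gains absorbed in the weights.

The attitude and angular velocity relative to the leader are $P_i=R_0^\top R_i$ and $v_i=P_i\omega_i-\Omega$, with $P_0=I_3$ and $v_0=0$. A \emph{locked motion} is a solution along which $P$ is constant. A solution \emph{locks} if $(P,v)$ converges to a locked motion. Borrowing the terms used for phase-locked loops \cite{LKYY}, we define the \emph{hold-in range} $\rho_h$ as the supremum of all $\bar\rho$ such that an exponentially stable locked motion exists whenever $\|\Omega\|\le\bar\rho$. The \emph{pull-in range} $\rho_p$ is defined in the same way, with the added requirement that this motion attract almost every solution. Our aim is to bound both ranges with constants that depend only on $\kappa$.

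For comparison, suppose that $\Omega$ is an eigenvector of all the $A_k$ and $J_i$. The rotations about $\Omega$ then form an invariant subsystem of \eqref{dyn}, \eqref{control}. In it, link $i$ exerts the torque $a_i\sin\theta_i$, where $\theta_i$ is the link angle and $2a_i$ is the sum of the other two eigenvalues of $A_i$. Locking means $a_i\sin\theta_i=k_\omega\rho n_i$. A solution with all $\theta_i\in[0,\pi/2)$ exists exactly when
\begin{equation}\label{planar}
k_\omega\rho<\min_i a_i/n_i ,
\end{equation}
and it is exponentially stable within the subsystem because its stiffness matrix is positive definite. The right side of \eqref{planar} has order $1/N$ on every pinned tree.

\section{Main result}\label{sec4}

Since $R_j^\top R_i=P_j^\top P_i$, we regard $U$ as a function of $P$. Let $g$ and $S$ be the gradient and Hessian of $\xi\mapsto U(\exp(\xi^\times)P)$ at $\xi=0$, so that $g_i=P_i\nabla_iU$. For a link $k=(j,i)$, let $y_k$ and $E_k$ be the gradient and Hessian of $x\mapsto f_k(P_j^\top\exp(x^\times)P_i)$ at $x=0$. The vector $y_k$ is the torque carried by the link. Assumption \ref{as1} gives $\|y_k\|,\|E_k\|\le\kappa$.

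Two lemmas are needed. The last term in \eqref{hess} below has no single-axis counterpart, and it is the source of the instability.

\begin{lemma}\label{le1}
One has $g=D^\top y$ and
\begin{equation}\label{hess}
\xi^\top S\xi=(D\xi)^\top E\,(D\xi)-\sum_{k=(j,i)}y_k^\top(\xi_j\times\xi_i).
\end{equation}
The derivative of $\xi\mapsto g(\exp(\xi^\times)P)$ at $\xi=0$ is $S-\frac12\mathrm{diag}(g_i^\times)$.
\end{lemma}

\begin{proof}
By the Baker--Campbell--Hausdorff formula, $\exp(-\xi_j^\times)\exp(\xi_i^\times)=\exp(x^\times)$ with $x=\xi_i-\xi_j-\frac12\xi_j\times\xi_i+O(\|\xi\|^3)$. Substituting in $y_k^\top x+\frac12x^\top E_kx$ gives the first two claims. By the same formula, the derivative of $U(\exp(\xi^\times)P)$ at $\xi$ in a direction $\xi'$ is
\[
\sum_i g_i(\exp(\xi^\times)P)^\top\big(\xi_i'+\tfrac12\xi_i\times\xi_i'\big)+O(\|\xi\|^2).
\]
The part that is linear in $\xi$ equals $\xi'^\top S\xi$, which proves the last claim.
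\end{proof}

The second lemma controls that term on trees. It is an elementary relative of the trace inequalities in \cite{MV,ARS}.

\begin{lemma}\label{le2}
On a pinned tree, let $\theta\in\mathbb{R}^N$ have nonnegative entries and let $\eta=D^{-1}\theta$. Then $\sum_in_i^2\eta_i^2\le\lambda^{-2}\|\theta\|^2$.
\end{lemma}

\begin{proof}
Applying $D^{-\top}$ to the indicator of $\{i:i\succeq j\}$ gives $\sum_{i\succeq j}n_i^2\le n_j/\lambda$. The numbers $\Delta_j=\eta_j^2-\eta_{p(j)}^2$ are nonnegative, and $\eta_i^2=\sum_{j\preceq i}\Delta_j$. Therefore
\[
\sum_in_i^2\eta_i^2=\sum_j\Delta_j\sum_{i\succeq j}n_i^2\le\frac1\lambda\sum_j\Delta_jn_j=\frac{\|\eta\|^2}{\lambda}\le\frac{\|\theta\|^2}{\lambda^2}.
\]
\end{proof}

We next write the closed loop in the frame of the leader. Let $M_i=P_iJ_iP_i^\top$. The momentum $\pi_i=M_i(v_i+\Omega)$ satisfies $\dot\pi_i+\Omega\times\pi_i=P_i\tau_i$, and $\dot M_i=v_i^\times M_i-M_iv_i^\times$. This yields the autonomous system
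\begin{equation}\label{closed}
\dot P_i=v_i^\times P_i,\qquad \frac{d}{dt}(Mv)=-F-(k_\omega I+G)v,\qquad F=g+b,
\end{equation}
where
\[
b_i=k_\omega\Omega+\Omega\times M_i\Omega,\qquad
G_i=M_i\Omega^\times+\Omega^\times M_i-(M_i\Omega)^\times=-G_i^\top .
\]
The locked motions are its equilibria, given by $v=0$ and $F(P)=0$. Since $v^\top\dot Mv=0$, the energy $H=\frac12v^\top Mv+U$ satisfies
\begin{equation}\label{energy}
\dot H=-k_\omega\|v\|^2-b^\top v .
\end{equation}
In particular, solutions exist for all positive times.

From now on $C$ denotes positive constants that depend only on $\kappa$ and may change between occurrences. The degree bound gives $\|D\|,\|S\|\le C$. Whenever $\rho$ is bounded by such a constant,
\begin{equation}\label{bounds}
\|b_i\|\le C\rho,\qquad \|b_i(P_i)-b_i(P_i')\|\le C\rho\,d(P_i,P_i'),\qquad \|G\|\le C\rho .
\end{equation}
At a locked motion $g_i=-b_i$. By Lemma \ref{le1}, the eigenvalues of the linearization of \eqref{closed} are then the roots of $\det T(s)$, where
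\begin{equation}\label{pencil}
T(s)=T_0(s)+sG+K,\qquad T_0(s)=s^2M+sk_\omega I+S,\qquad \|K\|\le C\rho .
\end{equation}
For a complex unit vector $x$, note that
\begin{equation}\label{imag}
\mathrm{Im}\,(x^*T_0(s)x)=\mathrm{Im}\,s\,\big(k_\omega+2\,\mathrm{Re}\,s\;x^*Mx\big).
\end{equation}

\begin{theorem}\label{th1}
There are constants $c_0,C_0>0$, depending only on $\kappa$, for which the following is true of every network \eqref{dyn}, \eqref{general} that satisfies Assumption \ref{as1}.
\begin{enumerate}
\item Let Assumption \ref{as2} hold and let $\rho\le c_0\lambda$. Then there are exactly $4^N$ locked motions, all hyperbolic. Exactly one of them is stable. It is exponentially stable and attracts every initial state with $H\le c_0$.
\item If, in addition, $\rho\le c_0\lambda^{1/2}N^{-3/4}$, then every solution locks, and the stable locked motion is almost globally asymptotically stable.
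\item Let $\rho\ge C_0\lambda\log(2N)$, with or without Assumption \ref{as2}. Then the linearization at every locked motion has an eigenvalue with positive real part, and the initial states that lock form a set of measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the first item. The constant $c_0$ will be decreased finitely many times. By \eqref{gapbound}, $\rho N\le c_0$.

\emph{A single link.} Put $X_i=P_{p(i)}^\top P_i$ and $\chi_i(X)=X\psi(A_iX)$, so that $y_i=P_{p(i)}\chi_i(X_i)$. The zeros of $\chi_i$ are $I_3$ and the half-turns about the three eigenvectors of $A_i$; see \cite{LFT}. They are at mutual distance $\pi$. Let $\alpha_1,\alpha_2,\alpha_3$ be the eigenvalues of $A_i$, in any order. The Hessian of $f_i$ is positive definite at $I_3$. At the half-turn about the first eigenvector, its eigenvalues are $-(\alpha_2+\alpha_3)/2$, $(\alpha_1-\alpha_3)/2$ and $(\alpha_1-\alpha_2)/2$. The admissible matrices $A_i$ form a compact set. The inverse function theorem therefore provides $\delta\in(0,1/2)$, depending only on $\kappa$, with the following properties.
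\begin{itemize}
\item[(a)] On the closed $2\delta$-ball about each zero, $d(X,X')\le C\|\chi_i(X)-\chi_i(X')\|$. The image of the open $\delta$-ball contains all vectors of norm at most $1/C$.
\item[(b)] On the same $2\delta$-balls, $\|E_i^{-1}\|\le C$. The matrix $E_i$ is positive definite on the ball about $I_3$ and has a negative eigenvalue on the other three.
\item[(c)] Outside the four open $\delta$-balls, $\|\chi_i\|\ge1/C$.
\end{itemize}
A \emph{pattern} $\sigma$ selects one zero $\sigma_i$ for each link. Let $\mathcal{B}_\sigma=\{P:d(X_i,\sigma_i)\le2\delta\text{ for all }i\}$ and $U_\sigma=\sum_if_i(\sigma_i)$. The \emph{aligned} pattern has $\sigma_i=I_3$ for all $i$.

\emph{Existence and uniqueness.} The equation $F=0$ is equivalent to $y=-D^{-\top}b$. By \eqref{inverse}, every locked motion satisfies
\begin{equation}\label{stress}
\|y_i\|\le C\rho n_i\le Cc_0 ,
\end{equation}
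so it lies in some $\mathcal{B}_\sigma$ by (c). Conversely, fix $\sigma$, and let $\hat b$ be any vector satisfying the first bound in \eqref{bounds}. By (a), the equations $P_{p(i)}\chi_i(X_i)=-(D^{-\top}\hat b)_i$ can be solved in $\mathcal{B}_\sigma$ one after another, starting from the leader. The solution $P(\hat b)$ is continuous in $\hat b$. Brouwer's theorem, applied to $\hat b\mapsto b(P(\hat b))$, gives a locked motion $P^\sigma\in\mathcal{B}_\sigma$. Quantities evaluated there carry the superscript $\sigma$.

For $P\in\mathcal{B}_\sigma$, let $\theta_i=d(X_i,X_i^\sigma)$ and $\eta=D^{-1}\theta$. The invariance of $d$ gives $d(P_i,P_i^\sigma)\le\eta_i$. Also $\eta_{p(i)}\le\eta_i$. From (a) and \eqref{stress},
\[
\theta_i\le C\|y_i-y_i^\sigma\|+C\rho n_i\eta_i .
\]
By Lemma \ref{le2}, the last terms form a vector of norm at most $Cc_0\|\theta\|$, which can be absorbed. Hence $\|\theta\|\le C\lambda^{-1/2}\|g-g^\sigma\|$. Since $g-g^\sigma=F-(b-b^\sigma)$, we get $\|\eta\|\le C\lambda^{-1}(\|F\|+\rho\|\eta\|)$. A second absorption gives
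\begin{equation}\label{error}
\Big(\sum_id(P_i,P_i^\sigma)^2\Big)^{1/2}\le\frac{C}{\lambda}\|F(P)\|\qquad\text{for all }P\in\mathcal{B}_\sigma .
\end{equation}
Thus $P^\sigma$ is the only locked motion in $\mathcal{B}_\sigma$, and there are $4^N$ in total. Note that \eqref{error} does not require $P_i$ to be close to $P_i^\sigma$.

\emph{Linear stability.} On link $i$ one has $\xi_{p(i)}\times\xi_i=\xi_i\times(D\xi)_i$. Apply Lemma \ref{le2} with $\theta_i=\|(D\xi)_i\|$, for which $\|\xi_i\|\le\eta_i$. Together with \eqref{stress}, it bounds the last sum in \eqref{hess}, at $P^\sigma$, by $Cc_0\|D\xi\|^2$. So $S=D^\top\hat ED$ with $\hat E$ symmetric and $\|\hat E-E\|\le Cc_0$. By (b), $\|S^{-1}\|\le C/\lambda$. Moreover, $S$ is positive definite for the aligned pattern and has a negative eigenvalue for every other pattern.

Consider $T_0(s)+\varsigma(sG+K)$ with $\varsigma\in[0,1]$, and suppose that it has a unit null vector $x$ at $s=\ii\nu$, with $\nu$ real. The number $\ii\nu x^*Gx$ is real, so \eqref{imag} gives $k_\omega|\nu|\le\|K\|$. Then $\|Sx\|\le C\rho$, which contradicts $\|Sx\|\ge\lambda/C$. Hence $P^\sigma$ is hyperbolic, and $\det T$ has as many roots in the right half-plane as $\det T_0$. By \eqref{imag}, the latter roots are real. The smallest eigenvalue of $T_0(s)$ increases to infinity for $s\ge0$, so such a root exists exactly when $S$ has a negative eigenvalue. The aligned pattern is therefore exponentially stable, and the others are unstable.

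\emph{A Lyapunov function on $\mathcal{B}_\sigma$.} Let $\zeta^2=\|F\|^2+\|v\|^2$. Lemma \ref{le1} gives $\|\dot F\|\le C\|v\|$, so \eqref{closed} implies $\frac{d}{dt}(F^\top Mv)\le-\frac12\|F\|^2+C\|v\|^2$. Also $\|\chi_i\|^2\le Cf_i$, whence $\zeta^2\le C(H+\rho^2N)$. We add the usual cross term and set $V=H+\epsilon F^\top Mv$. For suitable $\epsilon,\mu\in(0,1)$ that depend only on $\kappa$,
\begin{equation}\label{Vdot}
\dot V\le-2\mu\zeta^2-b^\top v,\qquad |V-H|\le\tfrac12H+C\rho^2N
\end{equation}
on the whole state space. To compensate the power $b^\top v$, define
\[
\Theta_\sigma=\sum_i(b_i^\sigma)^\top\psi\big(P_i(P_i^\sigma)^\top\big),\qquad |\Theta_\sigma|\le C\rho N .
\]
The derivative of $\psi(P_i(P_i^\sigma)^\top)$ differs from $v_i$ by at most $C\|v_i\|d(P_i,P_i^\sigma)$. By \eqref{bounds} and \eqref{error}, $|\dot\Theta_\sigma-b^\top v|\le Cc_0\zeta^2$ when $P\in\mathcal{B}_\sigma$. Consequently,
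\begin{equation}\label{Wdot}
\frac{d}{dt}(V+\Theta_\sigma)\le-\mu\zeta^2\qquad\text{when }P\in\mathcal{B}_\sigma .
\end{equation}
A solution that remains in $\mathcal{B}_\sigma$ is thus bounded, and it converges to $(P^\sigma,0)$ by the invariance principle.

For the aligned pattern, $U\ge1/C$ outside the interior of $\mathcal{B}_\sigma$. If $H(0)\le c_0$, then \eqref{Vdot} and \eqref{Wdot} give $H(t)\le Cc_0$ for as long as $P\in\mathcal{B}_\sigma$. For small $c_0$ the solution starts in the interior and never reaches the boundary. This completes the first item.

We turn to the second item. It suffices to show that every solution eventually remains in one set $\mathcal{B}_\sigma$, because the stable manifolds of the unstable hyperbolic equilibria have measure zero. Let $r=C_1c_0\lambda^{1/2}N^{-1/4}$. Since $\|b\|\le C\rho\sqrt N$, we can choose $C_1$, depending only on $\kappa$, so that $\|b\|\le\mu r$. Then
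\begin{equation}\label{outside}
\dot V\le-\mu\zeta^2\quad\text{and}\quad\|g\|\le2\zeta\qquad\text{when }\zeta\ge r .
\end{equation}
As $V$ is bounded below, $\zeta\le r$ at arbitrarily late times. At such a time, $\|y\|^2\le4r^2/\lambda\le Cc_0^2N^{-1/2}$. By (c), there is a pattern $\sigma$ with $d(X_i,\sigma_i)<\delta$ for all $i$. By (a), $|f_i(X_i)-f_i(\sigma_i)|\le C\|y_i\|^2$. Using also $\lambda\le1$, we obtain
\begin{equation}\label{spread}
|V-U_\sigma|\le Cc_0^2N^{-1/2}.
\end{equation}

Suppose that the solution later reaches the boundary of $\mathcal{B}_\sigma$, for the first time at $t'$. Then $\zeta(t')>r$. Let $(t_1,t_2)$ be the maximal interval about $t'$ on which $\zeta>r$. The pattern at $t_1$ is $\sigma$; let $\sigma'$ be the pattern at $t_2$. Between $t_1$ and $t'$, some $X_i$ crosses the shell $\delta\le d(X_i,\sigma_i)\le2\delta$. During the crossing, (c) and \eqref{inverse} give
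\[
1/C\le\|y_i\|\le\sqrt N\|g\|\le2\sqrt N\zeta ,
\]
while $X_i$ moves with speed $\|v_i-v_{p(i)}\|\le\sqrt2\,\zeta$. Hence $\int_{t_1}^{t_2}\zeta^2dt\ge N^{-1/2}/C$. Combining this with \eqref{outside} and \eqref{spread} gives
\[
U_{\sigma'}\le U_\sigma+\big(Cc_0^2-1/C\big)N^{-1/2}<U_\sigma
\]
for small $c_0$. There are finitely many patterns, so this step can be repeated only finitely often. The second item follows.

It remains to prove the third item, for which only Assumption \ref{as1} is used. Fix a locked motion and a right-handed orthonormal basis $e_1,e_2,e_3$ with $\Omega=\rho e_3$.

\emph{A direction of negative curvature.} Since $e_3^\top b_i=k_\omega\rho$, the equation $D^\top y=-b$ implies
\begin{equation}\label{balance}
\sum_k(e_3^\top y_k)(D\varphi)_k=-k_\omega\rho\sum_i\varphi_i\qquad\text{for all }\varphi\in\mathbb{R}^N .
\end{equation}
Let $\eta$ now be a unit vector with $\|D\eta\|^2=\lambda$. Replacing its entries by their absolute values, we may assume that they are nonnegative. Taking $\varphi_i=\eta_i^2$ in \eqref{balance} gives $\rho\le C\sqrt\lambda\le C$, so \eqref{pencil} is available.

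For $\vartheta>0$, consider the spiral $\Gamma(x)=x^{1-\ii\vartheta}$ on $x>0$, with $\Gamma(0)=0$. It satisfies $|\Gamma'|^2=1+\vartheta^2$ and $\mathrm{Im}(\overline{\Gamma}\Gamma')=-\vartheta x$. Integrating $\mathrm{Im}(\overline{\Gamma(x)}\,\Gamma')$ from $x$ to $x'$ gives
\begin{equation}\label{spiral}
\Big|\mathrm{Im}\big(\overline{\Gamma(x)}\Gamma(x')\big)+\frac\vartheta2(x'^2-x^2)\Big|\le\frac{1+\vartheta^2}{2}(x'-x)^2 .
\end{equation}
Take $\xi_i=\mathrm{Re}\,\Gamma(\eta_i)\,e_1+\mathrm{Im}\,\Gamma(\eta_i)\,e_2$. Then $\|\xi\|=1$, $\|D\xi\|^2\le(1+\vartheta^2)\lambda$, and $\xi_j\times\xi_i=\mathrm{Im}(\overline{\Gamma(\eta_j)}\Gamma(\eta_i))e_3$. Inserting \eqref{spiral} in \eqref{hess}, and using \eqref{balance} with $\varphi_i=\eta_i^2$, we find
\[
\xi^\top S\xi\le2\kappa(1+\vartheta^2)\lambda-\tfrac12\vartheta k_\omega\rho .
\]
With $\vartheta=k_\omega\rho/(8\kappa\lambda)$ and $C_0$ large, this gives $\xi^\top S\xi\le-\rho^2/(C\lambda)$.

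Let $a>0$ be the point at which the smallest eigenvalue of $T_0(a)$ vanishes. Then $a\le\|S\|/k_\omega$ and $\xi^\top T_0(a)\xi\ge0$, so
\begin{equation}\label{root}
\rho^2/(C\lambda)\le a\le C .
\end{equation}

\emph{Persistence under the nonsymmetric terms.} The root $a$ need not be separated from the other roots of $\det T_0$, so ordinary perturbation theory does not apply. We use the maximum principle instead. It costs a logarithm of the dimension, as in Kahan's bound for nearly Hermitian matrices \cite{Kahan}.

Choose $\beta=C\rho$ with $\|sG+K\|\le\beta$ for $|s|\le2a$, and put $h=4\beta/k_\omega$. By \eqref{root},
\begin{equation}\label{aspect}
a/h\ge C_0\log(2N)/C .
\end{equation}
For large $C_0$, the rectangle $|\mathrm{Re}\,s-a|\le a/2$, $|\mathrm{Im}\,s|\le h$ lies in $|s|\le2a$. Suppose that $\det T$ has no root with positive real part. Then
\[
\Lambda(s)=\log\big(3\beta\|T(s)^{-1}\|\big)
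\]
is continuous and subharmonic on this rectangle. We estimate it in three ways.
\begin{itemize}
\item At the center, a unit null vector $x$ of $T_0(a)$ has $\|T(a)x\|\le\beta$. Hence $\Lambda(a)\ge\log3$.
\item On the horizontal sides, \eqref{imag} gives $\|T(s)x\|\ge k_\omega h-\beta=3\beta$ for all unit $x$. Hence $\Lambda\le0$ there.
\item Everywhere on the rectangle, the $6N$ roots of $\det T$ are at distance at least $a/2$. So $|\det T|\ge\kappa^{-3N}(a/2)^{6N}$. Since $\|T^{-1}\|\le\|T\|^{3N-1}/|\det T|$ and $a\ge N^{-2}/C$, we get $\Lambda\le B$ with $B=CN\log(2N)$.
\end{itemize}
Because $\cos1>1/2$, the harmonic function
\[
2B\,\frac{\cosh((\mathrm{Re}\,s-a)/h)\,\cos(\mathrm{Im}\,s/h)}{\cosh(a/(2h))}
\]
dominates $\Lambda$ on the boundary. At the center this gives $\log3\le4Be^{-a/(2h)}$, which contradicts \eqref{aspect} for large $C_0$. Every locked motion therefore has an eigenvalue with positive real part.

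By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, such an equilibrium has a neighborhood in which all states whose forward orbits remain in the neighborhood lie on an embedded $C^1$ disc of positive codimension. Countably many of these neighborhoods cover the locked motions. Every state that locks is mapped into one of the discs by the flow at some integer time. These states thus lie in a countable union of null sets.
\end{proof}

\begin{remark}\label{re1}
Under both assumptions, Theorem \ref{th1} gives
\[
c_0\lambda\le\rho_h\le C_0\lambda\log(2N),\qquad
c_0\min\{\lambda,\lambda^{1/2}N^{-3/4}\}\le\rho_p\le\rho_h .
\]
So $\rho_h$ has order $\lambda$, up to the logarithm, on every pinned tree. The same is true of $\rho_p$ when $\lambda=O(N^{-3/2})$. By \eqref{gapbound}, this holds whenever half of the bodies lie behind a vertex at depth at least $\sqrt N$. On a chain, $N^{-2}\le\lambda\le4N^{-2}$, and the single-axis condition \eqref{planar} overestimates both ranges by a factor of order at least $N/\log(2N)$.
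\end{remark}

\begin{remark}
The proofs of the first two items use $b$ and $G$ only through \eqref{bounds} and $G=-G^\top$. They remain valid if each body is also subject to a constant body-fixed torque, such as the one caused by a gyro bias, provided that $\rho$ bounds these torques as well as $\|\Omega\|$.
\end{remark}

\section{Example: the isotropic chain}\label{sec5}

In place of a simulation we analyze the chain $0,1,\ldots,N$ under \eqref{control}, with
\begin{equation}\label{iso}
A_k=J_i=I_3,\qquad k_\omega=1,\qquad \rho=\alpha/N^2 .
\end{equation}
These weights satisfy Assumption \ref{as1} but not Assumption \ref{as2}. Let $\alpha_*\approx8.03$ be four times the first positive zero of the Bessel function $J_{-1/4}$.

\begin{theorem}\label{th2}
Fix $\alpha>0$. For all sufficiently large $N$, the chain \eqref{iso} has the following properties.
\begin{enumerate}
\item The single-axis locked motion with link angles below $\pi/2$ is exponentially stable if $\alpha<\alpha_*$ and unstable if $\alpha>\alpha_*$.
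\item If $\alpha>\alpha_*$, there is a circle of solutions of least period $4\pi/\rho$ that is locally exponentially stable as a set. Along these solutions,
\begin{equation}\label{belt}
|R_{i-1}^\top R_i|_I\le\frac{2\alpha}{N},\qquad
\frac1N\sum_i\|\omega_i\|^2\le\frac{6\rho^2}{\sqrt\alpha},\qquad
\frac1N\sum_i|R_0^\top R_i|_I^2\ge1-\frac6{\sqrt\alpha}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof the implied constants may depend on $\alpha$. Represent $R_i$ by a unit quaternion $q_i\in\mathbb{R}^4\cong\mathbb{C}^2$, with coordinates in which $q_0=(e^{\ii\nu t},0)$, where $\nu=\rho/2$. Let $c_{ij}=q_i\cdot q_j$ be the real inner product. Then $|R_j^\top R_i|_I^2=1-c_{ij}^2$ and $\|\omega_i\|=2\|\dot q_i\|$, and the closed loop is
\begin{equation}\label{quat}
\ddot q_i+\dot q_i=\sum_{j\in\mathcal{N}(i)}c_{ij}q_j-\mu_iq_i,\qquad
\mu_i=\sum_{j\in\mathcal{N}(i)}c_{ij}^2+\|\dot q_i\|^2 .
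\end{equation}

\emph{Shooting from the free end.} We seek solutions $q_i=(z_ie^{\ii\nu t},w_i)$ with constant unit vectors $p_i=(z_i,w_i)\in\mathbb{C}\times\mathbb{R}$. Setting $m_i=\sum_{j\in\mathcal{N}(i)}c_{ij}-\mu_i$, equation \eqref{quat} becomes
\begin{equation}\label{rec}
\sum_{j\in\mathcal{N}(i)}c_{ij}(p_j-p_i)+m_ip_i=\big((\ii\nu-\nu^2)z_i,\,0\big),\qquad i=1,\ldots,N .
\end{equation}
The component along $p_i$ holds identically. Start from $p_N=(\cos\phi,\sin\phi)$, with $\phi\in[0,\pi/2]$, and let $\vartheta_i$ be the angle between $p_i$ and $p_{i-1}$. The tangential part of \eqref{rec} prescribes the projection of $c_{i,i-1}p_{i-1}$ on $p_i^\perp$. This projection has length $\frac12\sin2\vartheta_i$, and the length increases by at most $2\nu$ at each step toward the leader. For large $N$ we thus obtain unique $p_{N-1},\ldots,p_0$, continuous in $\phi$, with $\vartheta_i<\pi/4$ and $\sin2\vartheta_i\le2\alpha/N$. This already gives the first bound in \eqref{belt}.

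Define $u_N=1$, and determine $u_{N-1},\ldots,u_0$ from $\sum_{j\in\mathcal{N}(i)}c_{ij}u_j=\mu_iu_i$. Then $w_i=u_i\sin\phi$. Let $Q$ be the symmetric tridiagonal $N\times N$ matrix with diagonal entries $\mu_i$ and off-diagonal entries $-c_{ij}$, so that
\begin{equation}\label{Qform}
\xi^\top Q\xi=\sum_ic_{i,i-1}(D\xi)_i^2-\sum_im_i\xi_i^2 .
\end{equation}
By the three-term recurrence for tridiagonal determinants, $u_{i-1}$ is a positive multiple of the principal minor of $Q$ on the indices $i,\ldots,N$.

Place index $i$ at $x=(N-i)/N$. Since $c_{ij}=1+O(N^{-2})$ and $m_i=O(N^{-2})$, the second differences of $p_i$ and $u_i$ are $O(N^{-2})$, and so are their first differences at the free end. Let $N\to\infty$ along any sequence for which $\phi$ converges. By the Arzel\`a--Ascoli theorem and uniqueness for initial value problems, the interpolants and their difference quotients converge uniformly on $[0,1]$ to the solution of
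\begin{equation}\label{limit}
p''+\|p'\|^2p=\frac\alpha2(\ii z,0),\qquad u''+\|p'\|^2u=0,
\end{equation}
with $p=(z,w)$, $p(0)=(\cos\phi,\sin\phi)$, $u(0)=1$, $p'(0)=0$ and $u'(0)=0$. Moreover, $N^2m_i\to\|p'\|^2$ uniformly.

\emph{The threshold.} The value $\phi=0$ gives the single-axis locked motion, after a rotation that makes $z_0=1$. It is exponentially stable within the single-axis subsystem. Perturbations of the second complex coordinate obey $\ddot w+\dot w+Qw=0$. The motion is therefore exponentially stable if all $u_i$ are positive, and unstable if some $u_i$ is negative. In the limit, $\|p'\|=\alpha x/2$, and $u$ is a positive multiple of $\sqrt x\,J_{-1/4}(\alpha x^2/4)$. This function is positive on $[0,1]$ for $\alpha<\alpha_*$ and changes sign for $\alpha>\alpha_*$. The first item follows.

\emph{The periodic motion.} Let $\alpha>\alpha_*$. For large $N$, the number $\min_iu_i$ is negative at $\phi=0$, and it equals $1$ at $\phi=\pi/2$. Choose $\phi_N$ at which it vanishes. By the convergence above, $\phi_N$ stays in a compact subset of $(0,\pi/2)$. If $u_i=0$ for some $i\ge1$, the recurrence forces its nonnegative neighbors to vanish, and eventually $u_N=0$. Hence $u_0=0$ and $u_i>0$ for $i\ge1$. In particular, $Q$ is positive semidefinite with a one-dimensional kernel.

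Since $w_0=0$, a rotation makes $z_0=1$, and we obtain a solution of \eqref{quat}. Its least period on $SO(3)^N$ is $4\pi/\rho$, because $z_N$ and $w_N$ are both nonzero. Multiplying all $w_i$ by a common unit complex number gives a circle of such solutions.

Consider any subsequential limit in \eqref{limit}. Its function $u$ is positive on $[0,1)$, with $u'(0)=u(1)=0$, so it is the ground state of a Sturm--Liouville problem. Thus
\begin{equation}\label{ground}
\int_0^1\|p'\|^2\xi^2\,dx\le\int_0^1\xi'^2\,dx\qquad\text{for all }\xi\in H^1(0,1)\text{ with }\xi(1)=0,
\end{equation}
with equality only for multiples of $u$. Testing with half a sine wave supported on $[1-\varepsilon,1]$ shows that $\|p'\|\le\pi/\varepsilon$ somewhere in that interval. By \eqref{limit}, $\frac\alpha2\int_0^x|z|^2=\mathrm{Im}(\bar zz')(x)\le\|p'(x)\|$. Taking $\varepsilon=\sqrt{2\pi/\alpha}<1$ gives
\[
\int_0^1|z|^2\,dx\le\varepsilon+\frac{2\pi}{\alpha\varepsilon}<\frac{6}{\sqrt\alpha}.
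\]
Since $\|\omega_i\|=\rho|z_i|$ and $|q_0\cdot q_i|\le|z_i|$, the remaining bounds in \eqref{belt} follow for large $N$.

\emph{Stability.} The idea of obtaining stability from a positive coordinate comes from the theory of harmonic maps into a hemisphere \cite{JK}. Let $Q$ act componentwise on vectors $\xi_i\in\mathbb{C}\times\mathbb{R}\cong\mathbb{R}^3$. We claim that, for some $c>0$ and all large $N$,
\begin{equation}\label{coercive}
\xi^\top Q\xi\ge c\|D\xi\|^2\qquad\text{whenever }\xi_i\cdot p_i=0\text{ for all }i .
\end{equation}
Otherwise there are such fields with $N\|D\xi\|^2=1$ and $N\xi^\top Q\xi\to0$. A subsequence of their interpolants converges uniformly, and weakly in $H^1$, to a field $\xi$ with $\xi\cdot p=0$ and $\xi(1)=0$. By \eqref{Qform}, $\int\|p'\|^2\|\xi\|^2=1\ge\int\|\xi'\|^2$. The equality case of \eqref{ground} gives $\xi=ue$ for a constant vector $e\ne0$. Then $e\cdot p\equiv0$, and \eqref{limit} yields $e\cdot(\ii z,0)\equiv0$. At $x=0$ these two conditions make $e$ a multiple of $(-\sin\phi,\cos\phi)$. The second then forces $\mathrm{Im}\,z\equiv0$, contrary to $\mathrm{Im}\,z''(0)=\frac\alpha2\cos\phi\ne0$. This proves \eqref{coercive}.

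Removing the factor $e^{\ii\nu t}$ from the first coordinate makes \eqref{quat} autonomous and turns our solutions into a circle of equilibria. By symmetry it suffices to linearize at the one with real $w$. The perturbation $\chi$ of $\mathrm{Im}\,w$ decouples and obeys $\ddot\chi+\dot\chi+Q\chi=0$. It contributes one simple zero eigenvalue, tangent to the circle, and otherwise eigenvalues with negative real part.

For the other directions, let $\mathcal{J}$ be the real skew-symmetric map $(z,w)\mapsto(\ii z,0)$. An eigenvalue $s$ has a unit eigenvector $\xi$, with $\xi_i$ in the complexification of $p_i^\perp$, such that
\[
(s+\nu\mathcal{J})^2\xi_i+(s+\nu\mathcal{J})\xi_i+(Q\xi)_i-\sum_{j\in\mathcal{N}(i)}\gamma_{ij}p_j
\]
is parallel to $p_i$. Here $\gamma_{ij}=\xi_i\cdot p_j+\xi_j\cdot p_i=-(\xi_i-\xi_j)\cdot(p_i-p_j)$ is the variation of $c_{ij}$. Multiply by $\xi_i^*$, sum over $i$, and write $\nu\xi^*\mathcal{J}\xi=\ii\beta$ with $\beta$ real. This gives
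\[
(s+\ii\beta)^2+(s+\ii\beta)+\Big[\beta^2-\nu^2\|\mathcal{J}\xi\|^2+\xi^*Q\xi-\sum_i|\gamma_{i,i-1}|^2\Big]=0 .
\]
By \eqref{coercive}, the bracket is at least $(c-O(N^{-2}))\|D\xi\|^2-\nu^2$. It is positive for large $N$, since $\|D\xi\|^2\ge N^{-2}$ and $\nu^2=O(N^{-4})$. Hence $\mathrm{Re}\,s<0$. The circle of equilibria is normally hyperbolic and attracting, which proves the second item.
\end{proof}

The chain in Theorem \ref{th2} returns to its initial configuration after two turns of the leader without accumulating twist, as in Dirac's belt trick \cite{Newman}. For fixed large $\alpha$, every error measured on a link tends to zero as $N\to\infty$. Yet most bodies are nearly at rest relative to the leader's rate, and nearly as far from the leader as $SO(3)$ allows.

\section{Conclusion}\label{sec6}

For networks with potential coupling, absolute rate damping and uniformly bounded parameters, stable locking to a spinning leader is impossible above a constant multiple of $\lambda\log(2N)$. The law of \cite{LFT} attains this limit, up to the logarithm, on every pinned tree, and it does so almost globally when $\lambda=O(N^{-3/2})$. Several questions are not settled here. We do not know whether the logarithm is needed for anisotropic weights. On trees with $\lambda$ of order $1/N$, our lower bound on the pull-in range is smaller than $\lambda$ by a factor $N^{1/4}$. Leaders with varying angular velocity are not covered, and the motion of Theorem \ref{th2} is shown to attract only an open set of initial states.

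\begin{thebibliography}{99}

\bibitem{LFT} Y. Li, J.-e Feng, and A. Tayebi, ``A leader-follower approach for the attitude synchronization of multiple rigid body systems on $SO(3)$,'' arXiv:2601.19086, 2026.

\bibitem{DCB} F. D\"orfler, M. Chertkov, and F. Bullo, ``Synchronization in complex oscillator networks and smart grids,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 110, no. 6, pp. 2005--2010, 2013.

\bibitem{BBT} M. Boughellaba, S. Berkane, and A. Tayebi, ``Global attitude synchronization for heterogeneous multi-agent systems on $SO(3)$,'' arXiv:2501.11188, 2025.

\bibitem{LFT2} Y. Li, J.-e Feng, and A. Tayebi, ``Leader-follower attitude synchronization of rigid-body systems on $SO(3)$,'' arXiv:2609.25580, 2026.

\bibitem{AP} D. Angeli and L. Praly, ``Stability robustness in the presence of exponentially unstable isolated equilibria,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 7, pp. 1582--1592, 2011.

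\bibitem{Markdahl} J. Markdahl, ``Synchronization on Riemannian manifolds: Multiply connected implies multistable,'' arXiv:1906.07452, 2019.

\bibitem{WPG} C. W. Wolgemuth, T. R. Powers, and R. E. Goldstein, ``Twirling and whirling: Viscous dynamics of rotating elastic filaments,'' \emph{Phys. Rev. Lett.}, vol. 84, pp. 1623--1626, 2000.

\bibitem{LKYY} G. A. Leonov, N. V. Kuznetsov, M. V. Yuldashev, and R. V. Yuldashev, ``Hold-in, pull-in, and lock-in ranges of PLL circuits: Rigorous mathematical definitions and limitations of classical theory,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 62, no. 10, pp. 2454--2464, 2015.

\bibitem{MV} V. G. Maz'ya and I. E. Verbitsky, ``Capacitary inequalities for fractional integrals, with applications to partial differential equations and Sobolev multipliers,'' \emph{Ark. Mat.}, vol. 33, pp. 81--115, 1995.

\bibitem{ARS} N. Arcozzi, R. Rochberg, and E. Sawyer, ``Carleson measures for analytic Besov spaces,'' \emph{Rev. Mat. Iberoam.}, vol. 18, pp. 443--510, 2002.

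\bibitem{Kahan} W. Kahan, ``Spectra of nearly Hermitian matrices,'' \emph{Proc. Amer. Math. Soc.}, vol. 48, pp. 11--17, 1975.

\bibitem{Shub} M. Shub, \emph{Global Stability of Dynamical Systems}. New York: Springer, 1987.

\bibitem{JK} W. J\"ager and H. Kaul, ``Uniqueness and stability of harmonic maps and their Jacobi fields,'' \emph{Manuscripta Math.}, vol. 28, pp. 269--291, 1979.

\bibitem{Newman} M. H. A. Newman, ``On a string problem of Dirac,'' \emph{J. London Math. Soc.}, vol. 17, pp. 173--177, 1942.

\end{thebibliography}

\end{document}
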